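# ON SPECTRAL CRITERIA FOR ρ⁻-MIXING OF GAUSSIAN AND LINEAR RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Gaussian and linear random fields on $\mathbb Z^d$ are $\rho^-$-mixing. For Gaussian fields, the mixing coefficient is shown to be determined by linear combinations with nonnegative coefficients. Two characterizations are then proved for stationary fields with positive long-run variance. A Gaussian field is $\rho^-$-mixing if and only if its spectral density is continuous. A linear field with non-Gaussian i.i.d. innovations is $\rho^-$-mixing if and only if its transfer function, phase included, is continuous, provided that the innovations have a smooth log-density with bounded second derivative and tails that halve over a fixed distance. For long-tailed innovations, a generic continuous transfer function gives no mixing at all. We also obtain a $\rho^-$-mixing field that is determined by its remote past, and the i.i.d. uniform rate for frequency polygons of transformed Gaussian $\rho^-$-mixing fields with a Lipschitz density.

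**2020 Mathematics Subject Classification:** Primary 60G60; Secondary 60G10, 60G15, 62G07.

**Key words and phrases:** $\rho^-$-mixing random field, maximal correlation, spectral density, linear random field, frequency polygon.

## 1. INTRODUCTION

Let $X=\{X_k,\ k\in\mathbb Z^d\}$ be a real random field, and write $X_B=(X_k,\ k\in B)$ for a finite set $B$. A Borel function on $\mathbb R^B$ is called *increasing* if it is nondecreasing in each coordinate. For disjoint finite sets $B,D$, put
$$\rho(B,D)=\sup_{\phi,\psi}\operatorname{Corr}\big(\phi(X_B),\psi(X_D)\big),$$
$$\rho^-(B,D)=0\vee\sup_{\phi,\psi\ \text{increasing}}\operatorname{Corr}\big(\phi(X_B),\psi(X_D)\big),$$
where both variances must be finite and positive. Let $\rho^*(\tau)$ and $\rho^-(\tau)$ be the suprema of these quantities over finite sets $B,D$ at Euclidean distance at least $\tau$.

**DEFINITION 1.1.** The field is *negatively associated* (NA) if $\rho^-(1)=0$. It is *$\rho^*$-mixing* if $\rho^*(\tau)\to0$, and *$\rho^-$-mixing* if $\rho^-(\tau)\to0$, as $\tau\to\infty$.

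The last notion is due to Zhang and Wang [21], who proved moment inequalities and strong laws under it. Central limit theorems were obtained by Zhang [20]. Frequency polygons were studied by Wang et al. [19] for sequences and by Deng, Ding, Wang and Ge [7] for fields.

These results take $\rho^-$-mixing as a hypothesis. The examples known to us are assembled from NA and $\rho^*$-mixing ingredients, and we know of no earlier characterization of the property for Gaussian or linear fields. The gap is visible in Section 3 of [7]. The simulations there use an NA Gaussian field and an example from [21], while for real data $\rho^-$-mixing is inferred from a correlogram resembling that of a moving average. This suggests two questions. Which moving averages are $\rho^-$-mixing? To what extent is the property determined by the covariances?

For the classical mixing conditions, such questions have a long history. Kolmogorov and Rozanov [14] proved that for Gaussian fields $\rho(B,D)$ is determined by linear functions. Helson and Sarason [11], [17] characterized the strongly mixing stationary Gaussian sequences. A continuous spectral density is necessary for $\rho^*$-mixing (Bradley [4]), and a continuous positive one is sufficient in the Gaussian case (Rosenblatt [16]). The exact condition for Gaussian sequences, asked for in [5, Question 9], was recently found by Zhao [22, Theorem 20.3]. It allows only finitely many zeros, each of a prescribed regularly varying type. For non-Gaussian linear sequences, Gorodetskii [8] gave sufficient conditions for strong mixing that include invertibility of the filter, and Andrews [2] gave counterexamples with discrete innovations.

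The answers for $\rho^-$-mixing are different, and they hold in every dimension. Once the long-run variance is positive, the zeros of the spectral density play no role. For stationary Gaussian fields, continuity of the spectral density is then necessary and sufficient. For linear fields with non-Gaussian innovations satisfying the smoothness and tail conditions (C2) and (C3) below, the exact condition is continuity of the transfer function, which the covariances do not determine.

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

Throughout, $C$ denotes a constant that may change from line to line, and $R_M=\{1,\dots,M\}^d$. The measure $d\theta$ on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ has total mass one. For $u\in\ell^2(\mathbb Z^d)$, we write $\|u\|$ for its norm and $\hat u(\theta)=\sum_ku_ke^{ik\cdot\theta}$. If $u$ has finite support, then $X(u)=\sum_ku_kX_k$.

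A *cross-spectral density* of jointly weakly stationary fields $Y,Z$ is a function $\gamma$ with $\operatorname{Cov}(Y_k,Z_0)=\int e^{-ik\cdot\theta}\gamma\,d\theta$. For $Y=Z=X$ it is the *spectral density* of $X$, denoted by $g$. A function on $\mathbb T^d$ is called continuous if it has a continuous version. Finally, $\mathcal E_\tau(g)$ is the uniform distance from $g$ to the trigonometric polynomials whose frequencies have Euclidean norm less than $\tau$.

## 2. MAIN RESULTS

A *linear field* is a field of the form
$$X_k=\sum_{j\in\mathbb Z^d}a_{k-j}\xi_j,\tag{2.1}$$
where $a\in\ell^2(\mathbb Z^d)$ is real and the $\xi_j$ are independent copies of a variable $\xi$ with $E\xi=0$ and $E\xi^2=1$. Its *transfer function* is $A=\hat a$, and its spectral density is $g=|A|^2$. We use the following assumptions.

**(C1)** $\liminf_{M\to\infty}M^{-d}\operatorname{Var}\big(\sum_{k\in R_M}X_k\big)>0$.

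**(C2)** $\xi$ has a density $e^{-W}$, where $W\in C^\infty(\mathbb R)$ and $\Lambda=\sup|W''|<\infty$.

**(C3)** There is $t_0>0$ such that $P(\pm\xi>u+t_0)\le\frac12P(\pm\xi>u)$ for all $u\ge0$ and both signs.

**REMARK 2.1.** Condition (C1) says that the long-run variance is positive. If $g$ is continuous, it is equivalent to $g(0)>0$ by Fejér's theorem. Under (C2), condition (C3) holds whenever $\liminf_{|x|\to\infty}\operatorname{sign}(x)W'(x)>0$. Thus, after standardization, both hold for the logistic and hyperbolic laws, and for any bounded variable plus independent normal noise.

The first result needs no stationarity.

**THEOREM 2.1.** *If $X$ is Gaussian, then for all disjoint finite sets $B,D$,*
$$\rho^-(B,D)=0\vee\sup\big\{\operatorname{Corr}(X(p),X(q)):\ p\in[0,\infty)^B,\ q\in[0,\infty)^D\big\}.\tag{2.2}$$

**THEOREM 2.2.** (i) *Every weakly stationary $\rho^-$-mixing field has a continuous spectral density.*

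(ii) *A stationary Gaussian field satisfying* (C1) *is $\rho^-$-mixing if and only if it has a continuous spectral density $g$. In that case $\rho^-(\tau)\le C\mathcal E_\tau(g)$.*

**THEOREM 2.3.** *Let $X$ be a linear field satisfying* (C1).

(i) *If $\xi$ is not normal, $E|\xi|^3<\infty$ and $X$ is $\rho^-$-mixing, then $A$ is continuous.*

(ii) *If* (C2) *and* (C3) *hold and $A$ is continuous, then $X$ is $\rho^-$-mixing, and $\rho^-(\tau)\le C\mathcal E_{\tau/2}(A)$.*

Since (C3) makes all moments of $\xi$ finite, we obtain the following corollaries.

**COROLLARY 2.1.** *Let a linear field satisfy* (C1)–(C3). *If $\xi$ is normal, the field is $\rho^-$-mixing if and only if $|A|$ is continuous. If $\xi$ is not normal, it is $\rho^-$-mixing if and only if $A$ is continuous.*

**COROLLARY 2.2.** *Under* (C2) *and* (C3), *every linear field with $\sum|a_j|<\infty$ and $\sum a_j\ne0$ is $\rho^-$-mixing, and $\rho^-(\tau)\le C\sum_{\|j\|\ge\tau/2}|a_j|$.*

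Call $\xi$ *long-tailed* if $P(\xi>u)>0$ for all $u$ and $P(\xi>u+1)/P(\xi>u)\to1$ as $u\to\infty$. Let $\mathscr A$ be the real Banach space of continuous functions on $\mathbb T^d$ with real Fourier coefficients, under the uniform norm.

**THEOREM 2.4.** *Suppose that $\xi$ is long-tailed. Then for all $A$ in a dense $G_\delta$ subset of $\mathscr A$, the field* (2.1) *has $\rho^-(\tau)=1$ for every $\tau$. In particular, this occurs for some continuous $A$ without zeros.*

Finally, we return to the estimator of [7]. For $\mathbf n\in\mathbb N^d$, observe $X_k$ at the $\hat{\mathbf n}=n_1\cdots n_d\ge2$ sites with $1\le k_\nu\le n_\nu$ for all $\nu$. Form the histogram with bins $[(m-1)h_{\mathbf n},mh_{\mathbf n})$, $m\in\mathbb Z$. The *frequency polygon* $f_{\mathbf n}$ interpolates its values linearly between the midpoints of the bins.

**THEOREM 2.5.** *Let $G$ be a $\rho^-$-mixing Gaussian field with standard normal marginals. Let $X_k=H(G_k)$, with $H$ Borel, have a density $f$ that is Lipschitz on $\mathbb R$. If $h_{\mathbf n}=(\log\hat{\mathbf n}/\hat{\mathbf n})^{1/3}$, then for some $C$,*
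$$\sum_{\mathbf n}P\Big(\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|>Ch_{\mathbf n}\Big)<\infty.$$

**REMARK 2.2.** Theorem 2.1 is the counterpart for increasing functions of the Kolmogorov–Rozanov theorem. The case where (2.2) vanishes is the theorem of Joag-Dev and Proschan [13] that negatively correlated Gaussian variables are NA. Theorem 2.2 also shows that a stationary covariance function satisfying (C1) belongs to some $\rho^-$-mixing field exactly when it has a continuous spectral density.

**REMARK 2.3.** Consider the standardized densities proportional to $\exp(-(1+x^2)^{\beta/2})$, $0<\beta\le2$. By Theorems 2.3 and 2.4, continuity of $A$ together with $A(0)\ne0$ guarantees $\rho^-$-mixing if and only if $\beta\ge1$. Section 3 shows that neither (C1) nor (C2) can simply be omitted. We do not characterize all admissible innovation laws, and we give no spectral criterion when (C1) fails.

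**REMARK 2.4.** The rate in Theorem 2.5 is the classical optimal one for i.i.d. data, and the bin width is the one used in the simulations of [7]. Corollary 2.2 of [7] covers general $\rho^-$-mixing fields, but it needs a moment condition and gives at best $\hat{\mathbf n}^{-\delta/2}$ with $\delta<1/2$.

## 3. EXAMPLES

For $0<\delta\le\pi$, let $T_\delta(\theta)=\prod_{\nu=1}^d(1-|\theta_\nu|/\delta)_+$ on $[-\pi,\pi]^d$. Its Fourier coefficients are
$$t_\delta(k)=\prod_{\nu=1}^d\frac{1-\cos\delta k_\nu}{\pi\delta k_\nu^2}\ge0,\tag{3.1}$$
where a factor with $k_\nu=0$ is read as $\delta/2\pi$. They sum to $1$.

**3.1. A $\rho^-$-mixing field determined by its remote past.** Take $A=T_1$, with normal or logistic innovations. Corollary 2.2 gives $\rho^-(\tau)=O(1/\tau)$, and all covariances are strictly positive.

Put $e=(1,0,\dots,0)$. The spectral density of the sequence $(X_{me})_{m\in\mathbb Z}$ vanishes on an interval. By the Szegő–Kolmogorov theorem, $X_0$ lies in the closed linear span of $\{X_{me}:m\le-\tau\}$ for every $\tau$. Hence $\rho^*(\tau)=1$ for all $\tau$, and the tail $\sigma$-field determines the whole field. In contrast, NA Gaussian processes have trivial tails (Alishahi et al. [1]).

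**3.2. An uncorrelated linear field that is not $\rho^-$-mixing.** Take $A(\theta)=e^{i\theta_1/2}$ for $|\theta_1|<\pi$. Then $g\equiv1$, so the correlogram is that of an i.i.d. field. However, $A$ jumps at $\theta_1=\pi$. By Theorem 2.3(i), the field is not $\rho^-$-mixing for any non-normal $\xi$ with a finite third moment.

**3.3. The role of (C1).** Let $d=1$ and let $X$ be Gaussian. For $g=|\sin(\theta/2)|$, the covariances are $2/(\pi(1-4k^2))$, so $X$ is NA. For $g=|\sin(\theta/2)|^3$, they are $12/(\pi(4k^2-1)(4k^2-9))$.

In the second case take $p_k=\Gamma(k/M)$ and $q_k=p_{k-2M}$, where $\Gamma\ge0$ is smooth, nonzero and supported in $[0,1]$. Then $\operatorname{Cov}(X(p),X(q))\ge C^{-1}M^{-2}$. With $\Delta$ the difference operator,
$$\operatorname{Var}X(q)=\operatorname{Var}X(p)\le\|\Delta p\|\,\|\Delta^2p\|\le CM^{-2}.$$
So this sequence is not $\rho^-$-mixing, although $g$ is continuous.

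**3.4. The role of (C2).** The following example is in the spirit of [2]. Let $d=1$, let $\xi=\pm1$, and let $X_k=\sum_{j\ge0}(-1/3)^j\xi_{k-j}$. Then (C1) and (C3) hold, and $A$ is continuous.

We have $\xi_k=X_k+X_{k-1}/3=\operatorname{sign}X_k$, so each $X_k$ determines all earlier terms. Hence for $k\ge2$ there is a Borel set $S$ with $\{\xi_0=1\}=\{X_{k-1}\in S\}$. The set
$$\{(x,y):y+x/3>1\}\cup\{(x,y):y+x/3=1,\ x\in S\}$$
has an increasing indicator, and it contains $(X_{k-1},X_k)$ exactly when $\xi_k=\xi_0=1$. This indicator has correlation $1/\sqrt3$ with $\xi_0=X_0+X_{-1}/3$. Thus $\rho^-(\tau)\ge1/\sqrt3$ for all $\tau$.

## 4. PRELIMINARY LEMMAS AND PROOFS OF MAIN RESULTS

**4.1. Preliminary lemmas.** Call a function *regular* if it is smooth and bounded and each of its derivatives is bounded. The first lemma is standard. It shows that regular increasing functions suffice in the definition of $\rho^-$.

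**LEMMA 4.1.** *Let $\mu$ be a probability measure on $\mathbb R^B$. Every increasing $\phi\in L^2(\mu)$ is a limit in $L^2(\mu)$ of regular increasing functions.*

*Proof.* By truncating $\phi$ and discretizing its values, we may assume that $\phi$ is the increasing indicator of a Borel set $S$. Choose a compact $K\subset S$ with $\mu(S\setminus K)$ small. The set $K'=K+[0,\infty)^B$ is closed, and $K\subset K'\subset S$. The functions $(1-m\operatorname{dist}(x,K'))_+$ are increasing and Lipschitz, and they decrease to $1_{K'}$ as $m\to\infty$. Mollify them. ∎

The next two lemmas adapt the random-sign and blocking arguments of Bradley [4]. The additional difficulty is that we have only upper bounds on covariances, and only for nonnegative coefficients.

**LEMMA 4.2** (cf. [21, Theorem 2.1]). *If $Y$ is a square-integrable $\rho^-$-mixing field, there is $K\ge1$ such that $\operatorname{Var}Y(u)\le K\sum_ku_k^2\operatorname{Var}Y_k$ for all finitely supported real $u$.*

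*Proof.* Fix an integer $\tau$ with $r=\rho^-(\tau)<1$. Suppose first that $u\ge0$ is supported in one coset of $\tau\mathbb Z^d$. Split $u=p+q$ by assigning each site to $p$ or to $q$ with a fair coin. For each splitting,
$$2\operatorname{Cov}(Y(p),Y(q))\le r\big(\operatorname{Var}Y(p)+\operatorname{Var}Y(q)\big),$$
and therefore $\operatorname{Var}Y(u)\le\frac{1+r}{1-r}\operatorname{Var}Y(p-q)$. The average of $\operatorname{Var}Y(p-q)$ over the coins is $\sum u_k^2\operatorname{Var}Y_k$. A general $u$ is a signed sum of $2\tau^d$ such sequences with disjoint supports, so $K=2\tau^d(1+r)/(1-r)$ works. ∎

**LEMMA 4.3.** *Let $X$ be $\rho^-$-mixing, let $S$ be finite, and let $Y_k=\phi(X_{k+S})$ and $Z_k=\psi(X_{k+S})$ with $\phi,\psi$ increasing. If $Y,Z$ are jointly weakly stationary, then they have a continuous cross-spectral density.*

*Proof.* An increasing function of $Y_B$ or of $Z_B$ is an increasing function of $X_{B+S}$. So $Y$ and $Z$ are $\rho^-$-mixing, and Lemma 4.2 gives
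$$|\operatorname{Cov}(Y(u),Z(v))|\le C\|u\|\,\|v\|.\tag{4.1}$$
Thus convolution with $c(k)=\operatorname{Cov}(Y_k,Z_0)$ is bounded on $\ell^2$, and $\gamma=\hat c$ is a bounded cross-spectral density. For the same reasons, there are numbers $r(\tau)\to0$ such that
$$\operatorname{Cov}(Y(p),Z(q))\le r(\tau)\|p\|\,\|q\|\tag{4.2}$$
whenever $p,q\ge0$ have supports at distance at least $\tau$.

Put $m_N(k)=\prod_\nu(1-|k_\nu|/N)_+$. Let $F_N$ be the Fejér operator, which multiplies Fourier coefficients by $m_N$.

Fix $M$, $N$, $\theta$ and a real $\alpha$. Partition $\mathbb Z^d$ into a grid of cubes of side $N$ with a uniformly random offset, and give the cubes independent fair signs. Let $B$ and $D$ be the parts of $R_M$ covered by the positive and the negative cubes. For $k,l\in R_M$,
$$P(k\in B,\ l\in D)=\tfrac14\big(1-m_N(k-l)\big).$$
With an independent uniform angle $\omega$, set
$$p_k=1_B(k)\big(1+\cos(k\cdot\theta+\omega+\alpha)\big),\qquad q_l=1_D(l)\big(1+\cos(l\cdot\theta+\omega)\big).$$
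The product of the two brackets has mean $1+\frac12\cos((k-l)\cdot\theta+\alpha)$. Hence the average of $\sum_{k,l}p_kq_lc(k-l)$ is
$$\tfrac14M^d\Big(\gamma_{M,N}(0)+\tfrac12\operatorname{Re}\big[e^{i\alpha}\gamma_{M,N}(\theta)\big]\Big),\qquad\gamma_{M,N}=F_M(\gamma-F_N\gamma).$$

Obtain $q'$ from $q$ by deleting the sites at distance less than $\sqrt N$ from the complement of their own cube. The supports of $p$ and $q'$ are at distance at least $\sqrt N$, and $\|p\|,\|q'\|\le2M^{d/2}$. The average of $\|q-q'\|^2$ is at most $8dM^dN^{-1/2}$. Apply (4.2) to $p,q'$ and (4.1) to $p,q-q'$, and then optimize over $\alpha$. This gives
$$\gamma_{M,N}(0)+\tfrac12|\gamma_{M,N}(\theta)|\le\varepsilon_N:=C\big(r(\sqrt N)+N^{-1/4}\big).\tag{4.3}$$

The real numbers $F_N\gamma(0)$ are bounded, and $F_N\gamma\to\gamma$ in $L^2$. Choose a sequence of integers along which $F_N\gamma(0)$ has a limit $\lambda$ and $F_N\gamma\to\gamma$ a.e. Letting $M\to\infty$ along it in (4.3), we get
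$$\tfrac12\|\gamma-F_N\gamma\|_{L^\infty}\le\varepsilon_N+F_N\gamma(0)-\lambda.$$
The right side tends to zero along the same sequence. So $\gamma$ is an $L^\infty$ limit of trigonometric polynomials. ∎

The next lemma explains why zeros of $g$ away from the origin do not matter. Its proof is Wiener's argument for functions with nonnegative Fourier coefficients (see Shapiro [18]).

**LEMMA 4.4.** *Let $g\ge0$ be continuous and even, with $g(0)>0$ and Fourier coefficients $c(k)$. There is $\kappa>0$ such that*
$$\sum_{k,l}c(k-l)\langle p_k,p_l\rangle\ge\kappa\sum_k\langle p_k,p_k\rangle$$
*for every finite family $(p_k)$ in a real inner product space that satisfies $\langle p_k,p_l\rangle\ge0$ for all $k,l$.*

*Proof.* Choose $\delta,\varepsilon>0$ with $g\ge\varepsilon T_\delta$. The function $\Pi(\theta)=\sum_{k,l}\langle p_k,p_l\rangle e^{i(k-l)\cdot\theta}$ is nonnegative. By (3.1), the left side equals
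$$\int g\,\Pi\,d\theta\ge\varepsilon\sum_{k,l}t_\delta(k-l)\langle p_k,p_l\rangle\ge\varepsilon t_\delta(0)\sum_k\langle p_k,p_k\rangle.\qquad∎$$

**LEMMA 4.5.** *Under* (C2) *and* (C3), *there is $C_P$ such that $\operatorname{Var}F(\xi)\le C_PEF'(\xi)^2$ for all regular $F$.*

*Proof.* Put $S(u)=P(\xi>u)$. For $u\ge t_0$, condition (C3) gives
$$S(u)\le2\int_u^{u+t_0}e^{-W}\qquad\text{and}\qquad S(u)\le\int_{u-t_0}^ue^{-W}.$$
On one of these two intervals, according to the sign of $W'(u)$, we have $W\ge W(u)-\Lambda t_0^2/2$. So $S(u)\le Ce^{-W(u)}$, and by continuity of $W$ this extends to all $u\ge0$.

We may assume $F(0)=0$. Then
$$\int_0^\infty F^2e^{-W}=2\int_0^\infty FF'S\le2C\Big(\int_0^\infty F^2e^{-W}\Big)^{1/2}\Big(\int_0^\infty F'^2e^{-W}\Big)^{1/2}.$$
The negative half-line is treated in the same way. ∎

We now compare covariances with a dual Sobolev norm of the gradient. Let $J$ be finite, and equip $\mathbb R^J$ with the law of $(\xi_j)_{j\in J}$. Let $\mathscr H$ be the completion of $C_c^\infty(\mathbb R^J)$ in the norm $\|w\|_{\mathscr H}^2=Ew^2+E|\nabla w|^2$. For $p\in L^2$, let $\mathcal Gp\in\mathscr H$ represent the functional $w\mapsto E(pw)$. Put
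$$\langle p,q\rangle_*=\langle\mathcal Gp,\mathcal Gq\rangle_{\mathscr H}=E(p\,\mathcal Gq).$$
Then $\|p\|_*=\sup\{E(pw):\|w\|_{\mathscr H}\le1\}\le(Ep^2)^{1/2}$. The proof of (4.5) below uses the method of Helffer and Sjöstrand [10].

**LEMMA 4.6.** *Assume* (C2) *and* (C3). *If $p,q\ge0$, then $\langle p,q\rangle_*\ge0$. Moreover, for regular $U,V$ on $\mathbb R^J$,*
$$\sum_{j\in J}\|\partial_jU\|_*^2\le C\operatorname{Var}U,\tag{4.4}$$
$$|\operatorname{Cov}(U,V)|\le C\sum_{j\in J}\|\partial_jU\|_*\|\partial_jV\|_*,\tag{4.5}$$
*where $C$ does not depend on $J$.*

*Proof.* The function $\mathcal Gq$ is the unique minimizer of $\|w\|_{\mathscr H}^2-2E(qw)$. If $q\ge0$, replacing $w$ by $|w|$ does not increase this quantity. So $\mathcal Gq\ge0$, which proves the first assertion.

The adjoint of $\partial_j$ is $\partial_j^*=-\partial_j+W'(x_j)$, and
$$\partial_k\partial_j^*=\partial_j^*\partial_k+1_{\{j=k\}}W''(x_j).\tag{4.6}$$
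Hence, for $w_j\in C_c^\infty$,
$$E\Big(\sum_j\partial_j^*w_j\Big)^2=\sum_{j,k}E(\partial_kw_j\,\partial_jw_k)+\sum_jE\big(W''(x_j)w_j^2\big)\le(1+\Lambda)\sum_j\|w_j\|_{\mathscr H}^2.$$
Since $\sum_jE(w_j\partial_jU)=\operatorname{Cov}(U,\sum_j\partial_j^*w_j)$, duality gives (4.4).

For $w\in C_c^\infty$, put $Q_j(w)=E|\nabla w|^2+E(W''(x_j)w^2)$. We claim that
$$\|w\|_{\mathscr H}^2\le CQ_j(w).\tag{4.7}$$
In one variable, let $F$ be a primitive of $w$. Lemma 4.5 gives
$$Ew^2=\operatorname{Cov}(F,\partial^*w)\le(C_PEw^2)^{1/2}\big(E(\partial^*w)^2\big)^{1/2}.$$
Apply this in the variable $x_j$ and integrate over the others. By (4.6), we get $Ew^2\le C_PE(\partial_j^*w)^2\le C_PQ_j(w)$. Since $\|w\|_{\mathscr H}^2\le Q_j(w)+(1+\Lambda)Ew^2$, the claim follows.

The operator $L=\sum_j\partial_j^*\partial_j$ is the Laplacian for a smooth positive weight on Euclidean space, and is therefore essentially self-adjoint on $C_c^\infty$ [3, Section 3.2]. The kernel of its closure contains only constants. So there are $w_m\in C_c^\infty$ with $V_m=Lw_m\to V-EV$ in $L^2$.

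By (4.6), $\partial_jV_m=(L+W''(x_j))\partial_jw_m$. Thus
$$Q_j(\partial_jw_m)=E(\partial_jV_m\,\partial_jw_m)\le\|\partial_jV_m\|_*\|\partial_jw_m\|_{\mathscr H},$$
and (4.7) yields $\|\partial_jw_m\|_{\mathscr H}\le C\|\partial_jV_m\|_*$. Consequently,
$$|\operatorname{Cov}(U,V_m)|=\Big|\sum_jE(\partial_jU\,\partial_jw_m)\Big|\le C\sum_j\|\partial_jU\|_*\|\partial_jV_m\|_*.$$
By (4.4), $\|\partial_j(V_m-V)\|_*\to0$. Letting $m\to\infty$ proves (4.5). ∎

**4.2. The proof of Theorem 2.1.** We use a martingale form of the diffusion method for correlation inequalities (cf. Herbst and Pitt [12]). Let $r$ be the right side of (2.2). Clearly $r\le\rho^-(B,D)$.

We may assume that $X$ is centered. Let $\Sigma$ be the covariance matrix of $X_{B\cup D}$, and put $Q(p,q)=p^{\mathsf T}\Sigma q$ and $Q(p)=Q(p,p)$. Let $(Z_t)_{0\le t\le1}$ be a Brownian motion with covariance $t\Sigma$, so that $Z_1$ has the law of $X_{B\cup D}$.

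Take regular increasing functions $\phi$ and $\psi$ of the coordinates in $B$ and in $D$, respectively. Itô's formula, applied to $(t,x)\mapsto E\phi(x+Z_1-Z_t)$, gives
$$\phi(Z_1)-E\phi(Z_1)=\int_0^1p_t\cdot dZ_t,\qquad p_t=E[\nabla\phi(Z_1)\mid Z_t].$$
The vector $p_t$ is nonnegative and supported in $B$. The corresponding vector $q_t$ for $\psi$ is nonnegative and supported in $D$. So $Q(p_t,q_t)\le r\sqrt{Q(p_t)Q(q_t)}$ pathwise. By the Itô isometry and the Cauchy–Schwarz inequality,
$$\operatorname{Cov}(\phi,\psi)=E\int_0^1Q(p_t,q_t)\,dt\le r\Big(E\int_0^1Q(p_t)\,dt\Big)^{1/2}\Big(E\int_0^1Q(q_t)\,dt\Big)^{1/2}.$$
The right side equals $r\sqrt{\operatorname{Var}\phi\operatorname{Var}\psi}$. Lemma 4.1 completes the proof. ∎

**4.3. The proof of Theorem 2.2.** Part (i), and with it the necessity in (ii), is Lemma 4.3 with $Y=Z=X$.

Conversely, let $g$ be continuous, so that $g(0)>0$ by (C1). Let $p,q\ge0$ have finite supports at distance at least $\tau$. Every frequency of $\hat p\,\overline{\hat q}$ has norm at least $\tau$. Hence, for any trigonometric polynomial $g_0$ with frequencies of norm less than $\tau$,
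$$\operatorname{Cov}(X(p),X(q))=\int\hat p\,\overline{\hat q}\,(g-g_0)\,d\theta\le\|g-g_0\|_\infty\|p\|\,\|q\|.$$
Lemma 4.4 gives $\operatorname{Var}X(p)\ge\kappa\|p\|^2$ and $\operatorname{Var}X(q)\ge\kappa\|q\|^2$. By Theorem 2.1, $\rho^-(\tau)\le\mathcal E_\tau(g)/\kappa$, which tends to zero. ∎

**4.4. The proof of Theorem 2.3(i).** We recover the phase of $A$ from nonlinear functions of the field. This idea is familiar from non-Gaussian deconvolution (Lii and Rosenblatt [15]).

By Theorem 2.2(i) and (C1), $g=|A|^2$ is continuous and $g(0)>0$. It suffices to show that $A$ has a continuous version near each $\theta_0$ with $g(\theta_0)>0$. Indeed, these versions agree on overlaps and have modulus $\sqrt g$, so they extend continuously by zero to $\{g=0\}$. Fix such a point $\theta_0$.

Let $\chi(t)=Ee^{it\xi}$, and choose $s_1>0$ so that $\chi\ne0$ on $[-s_1,s_1]$. On this interval put
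$$\eta(t)=\chi'(t)/\chi(t)+t.$$
Since $E|\xi|^3<\infty$, the function $\eta$ is of class $C^2$, and $\eta(0)=\eta'(0)=0$. Therefore
$$|\eta'(t)|\le C|t|,\qquad|\eta(t)-\eta(t')|\le C(|t|+|t'|)\,|t-t'|.\tag{4.8}$$
There is $s\in(-s_1,s_1)$ with $\eta(s)\ne0$. Otherwise $\chi(t)=e^{-t^2/2}$ near zero, so $\xi$ would have the normal moments and would be normal.

For real $v\in\ell^2$ with $\|v\|_\infty<s_1$, define
$$\Psi_v(\theta)=\sum_j\eta(v_j)e^{ij\cdot\theta}.$$
By (4.8), this series converges absolutely, and its sum is continuous in $\theta$ and in $v\in\ell^2$.

*Step 1.* Call $v$ *admissible* if $v_j=\sum_kb_ka_{k-j}$ for a finitely supported real $b$, so that $X(b)=\sum_jv_j\xi_j$. We show that $A\Psi_v$ is continuous whenever $v$ is admissible and $\|v\|_\infty<s_1$.

Let $Z_0$ be a Lipschitz function of finitely many $X_k$, and let $Z$ be the field of its translates. A real Lipschitz function becomes increasing after adding a large multiple of the sum of its arguments. So by Lemma 4.3 and linearity, $X$ and $Z$ have a continuous cross-spectral density. Put $\beta_j=E(\xi_jZ_0)$. Then $\beta\in\ell^2$ and $\operatorname{Cov}(X_k,Z_0)=\sum_ja_{k-j}\beta_j$, so this density is $A\hat\beta$. By linearity, $A\hat\beta$ is continuous for complex $Z_0$ as well.

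For $Z_0=X(b)$ we have $\beta=v$. For $Z_0=e^{iX(b)}$, independence gives
$$\beta_j=-i\big(\eta(v_j)-v_j\big)\prod_l\chi(v_l).$$
The product is nonzero, because its factors are nonzero and $\sum_l|1-\chi(v_l)|<\infty$. Combining the two choices of $Z_0$ shows that $A\Psi_v$ is continuous.

*Step 2.* Let $\mathscr V$ be the space of real $v\in\ell^2$ with $\hat v=0$ a.e. on $\{g=0\}$. The admissible sequences lie in $\mathscr V$. They are dense there: if $z\in\mathscr V$ is orthogonal to all of them, then $a*z=0$, so $A\hat z=0$ and $z=0$.

It is therefore enough to find $v\in\mathscr V$ with $\|v\|_\infty<s_1$ and $\Psi_v(\theta_0)\ne0$. Such a $v$ can then be taken admissible, and $A=(A\Psi_v)/\Psi_v$ is continuous near $\theta_0$.

Suppose that no such $v$ exists. Differentiating the identity $\Psi_v(\theta_0)=0$, as (4.8) permits, gives
$$\sum_j\eta'(v_j)z_je^{ij\cdot\theta_0}=0\qquad\text{for all }v,z\in\mathscr V\text{ with }\|v\|_\infty<s_1.\tag{4.9}$$
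Choose $\delta$ so that $g>0$ on $[-\delta,\delta]^d$ and on its translates by $\pm\theta_0$. Put $w=s\,(t_\delta*1_{R_M})$. Then $\|w\|_\infty\le|s|$, and the sequences $w_j$, $w_j\cos(j\cdot\theta_0)$ and $w_j\sin(j\cdot\theta_0)$ belong to $\mathscr V$.

Use the last two as $z$ in (4.9), with $v=tw$ and $0\le t\le1$. Subtracting $i$ times the second identity from the first gives $\sum_j\eta'(tw_j)w_j=0$. Integration over $t$ yields $\sum_j\eta(w_j)=0$.

On the other hand, Fejér's theorem gives
$$\|w-s1_{R_M}\|^2=s^2\int(1-T_\delta)^2\big|\widehat{1_{R_M}}\big|^2d\theta=o(M^d).$$
By (4.8), $\sum_j\eta(w_j)=M^d\eta(s)+o(M^d)$, which is nonzero for large $M$. This contradiction completes the proof. ∎

**4.5. The proof of Theorem 2.3(ii).** Let $B,D$ be finite sets at distance at least $\tau$, and let $\phi,\psi$ be regular and increasing. For a finite $J\subset\mathbb Z^d$, put
$$X_k^J=\sum_{j\in J}a_{k-j}\xi_j,\qquad U=\phi(X_B^J),\qquad V=\psi(X_D^J).$$
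As $J\uparrow\mathbb Z^d$, the variables $U,V$ converge in $L^2$ to $\phi(X_B),\psi(X_D)$.

Define nonnegative functions on $\mathbb R^J$ by $p_k=(\partial_k\phi)(X_B^J)$ for $k\in B$ and $q_l=(\partial_l\psi)(X_D^J)$ for $l\in D$. For all $j\in\mathbb Z^d$, set
$$u_j=\sum_{k\in B}a_{k-j}p_k,\qquad v_j=\sum_{l\in D}a_{l-j}q_l.$$
Then $u_j=\partial_jU$ and $v_j=\partial_jV$ for $j\in J$. For any such family, write $N(u)^2=\sum_j\|u_j\|_*^2$.

We first bound the variances from below. By Lemma 4.6, $\langle p_k,p_{k'}\rangle_*\ge0$. The function $g=|A|^2$ is continuous with $g(0)>0$, and its Fourier coefficients satisfy $c(k-k')=\sum_ja_{k-j}a_{k'-j}$. So Lemma 4.4 gives $\kappa N(p)^2\le N(u)^2$.

The norms $\|p_k\|_*$ are bounded uniformly in $J$, the set $B$ is fixed, and $a\in\ell^2$. Hence $\sum_{j\notin J}\|u_j\|_*^2\to0$ as $J\uparrow\mathbb Z^d$. By (4.4), and by the same argument for $V$,
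$$\kappa N(p)^2\le C\operatorname{Var}U+o(1),\qquad\kappa N(q)^2\le C\operatorname{Var}V+o(1).\tag{4.10}$$

We next bound the covariance from above. Let $\varepsilon>\mathcal E_{\tau/2}(A)$. Write $a=a^0+a^1$, where $a^0$ is supported in $\{\|j\|<\tau/2\}$ and $\|\widehat{a^1}\|_\infty\le\varepsilon$. Taking real parts, we may assume that both sequences are real. Define $u^1,v^1$ like $u,v$, with $a^1$ in place of $a$. Parseval's identity for Hilbert-valued sequences gives
$$N(u)\le\|A\|_\infty N(p),\qquad N(u^1)\le\varepsilon N(p),$$
and likewise for $v$ and $v^1$.

No site is at distance less than $\tau/2$ from both $B$ and $D$. So for each $j$, either $u_j=u_j^1$ or $v_j=v_j^1$. By (4.5),
$$|\operatorname{Cov}(U,V)|\le C\big(N(u^1)N(v)+N(u)N(v^1)\big)\le2C\varepsilon\|A\|_\infty N(p)N(q).$$
Insert (4.10) and let $J\uparrow\mathbb Z^d$. The constants do not depend on $B,D,\phi,\psi$, so Lemma 4.1 yields
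$$\rho^-(\tau)\le C\kappa^{-1}\|A\|_\infty\,\mathcal E_{\tau/2}(A),$$
which tends to zero. ∎

**4.6. The proof of Theorem 2.4.** For an integer $m\ge2$, let $\mathscr O_m$ be the set of $A\in\mathscr A$ for which $\rho^-(m)>1-1/m$. By Lemma 4.1, membership is witnessed by two regular functions, whose correlation depends continuously on $a\in\ell^2$. So $\mathscr O_m$ is open. By Baire's theorem and the monotonicity of $\rho^-(\cdot)$, it remains to prove that $\mathscr O_m$ is dense. We do this by perturbing the filter so that two distant nonnegative sums both detect $\xi_0$.

*Step 1.* For $k\in\mathbb Z$, let $z_k=n^{-1/2}\cos(\pi k^2/(2n))$ if $0\le k<n$, and $z_k=0$ otherwise. We use van der Corput's estimate [9, Theorem 2.2]: if $|\Phi''|$ lies between two fixed positive multiples of $1/n$ on an interval $I$ of length at most $n$, then $\sum_{k\in I}e^{i\Phi(k)}=O(\sqrt n)$. It gives
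$$\Big|\sum_{k\in I}z_ke^{ikt}\Big|\le C\qquad\text{for all intervals }I\text{ and all real }t.\tag{4.11}$$
By the product formula for cosines, it also gives, for $0\le j<n$,
$$\sum_kz_kz_{k+j}=\frac1{2n}\sum_{k=0}^{n-1-j}\cos\Big(\frac{\pi jk}n+\frac{\pi j^2}{2n}\Big)+O(n^{-1/2}).$$
The sum on the right equals $n$ for $j=0$. For $1\le j\le n^{1/4}$ it is $O(j^2)$, because $\sum_{k=0}^{n-1}\cos(\pi jk/n)\in\{0,1\}$. For larger $j$, summing the geometric series bounds it by $n/j$.

Put $y_k=z_k+n^{-1/2}1_{[0,n)}(k)$, so that $0\le y_k\le2n^{-1/2}$. The preceding estimates and (4.11) show that, uniformly in $j\in\mathbb Z$,
$$\sum_ky_kz_{k-j}=\tfrac121_{\{j=0\}}+O(n^{-1/4}).$$

Split $y=p+q$ by assigning each index to $p$ or to $q$ with a fair coin. Each term of the last sum has modulus at most $2/n$. By Hoeffding's inequality, $\sum_kp_kz_{k-j}$ differs from its mean by more than $n^{-1/4}$ with probability at most $2e^{-\sqrt n/2}$. Fewer than $2n$ values of $j$ matter. So for large $n$ there is a splitting with
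$$\sum_kp_kz_{k-j}=\tfrac141_{\{j=0\}}+o(1),\qquad\sum_kq_kz_{k-j}=\tfrac141_{\{j=0\}}+o(1),\tag{4.12}$$
uniformly in $j$.

*Step 2.* Fix a trigonometric polynomial $A_0\in\mathscr A$ and $\varepsilon>0$. Let $X$ have the transfer function
$$A_n(\theta)=A_0(\theta)+\varepsilon\hat z(m\theta_1).$$
By (4.11), $\|A_n-A_0\|_\infty\le C\varepsilon$ with an absolute constant $C$. With $e=(1,0,\dots,0)$, put
$$U_n=\frac4\varepsilon\sum_kp_kX_{mke},\qquad V_n=\frac4\varepsilon\sum_kq_kX_{mke}.$$
These are increasing functions of the field on two sets at distance at least $m$.

Expand $U_n$ and $V_n$ in the innovations. The coefficient sequences are bounded in $\ell^2$, since $\|p\|,\|q\|\le2$. The filter $A_0$ contributes $O(n^{-1/2})$ to each coefficient. By (4.12), the coefficient of $\xi_0$ tends to $1$ in both expansions, and all other coefficients tend to zero uniformly. By Lindeberg's theorem, along a subsequence,
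$$(U_n,V_n)\Rightarrow(\xi+\zeta,\ \xi+\zeta'),$$
where $(\zeta,\zeta')$ is a centered, possibly degenerate, Gaussian pair independent of $\xi$.

Put $S(u)=P(\xi>u)$. Since $\xi$ is long-tailed, $S(u-t)/S(u)\to1$ as $u\to\infty$ for each $t$. Moreover $\sup_uS(u-1)/S(u)<\infty$, so $S(u-t)/S(u)\le C^{|t|+1}$. Apply dominated convergence with $t$ equal to $\zeta$, $\zeta'$ and $\min(\zeta,\zeta')$. The events $\{\xi+\zeta>u\}$, $\{\xi+\zeta'>u\}$ and their intersection then all have probability $(1+o(1))S(u)$.

Hence the correlation of the two indicators tends to $1$ as $u\to\infty$. Fix a point $u$, not an atom of either limit variable, at which it exceeds $1-1/m$. Then $A_n\in\mathscr O_m$ for large $n$ in the subsequence. Since $A_0$ and $\varepsilon$ were arbitrary, $\mathscr O_m$ is dense. ∎

**4.7. The proof of Theorem 2.5.** By Lemma 4.2, every covariance matrix of $G$ is at most $K$ times the identity. For jointly Gaussian standard variables with this property, Chen, Dafnis and Paouris [6, Theorem 1(i)] show that
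$$E\prod_kF_k(G_k)\le\prod_k\big(EF_k(G_k)^K\big)^{1/K}$$
for all nonnegative Borel functions $F_k$.

Write $h=h_{\mathbf n}$, and let $\hat{\mathbf n}$ be large enough that $Kh\le1$. Since $f$ is a Lipschitz density, it is bounded. So there is $C_0$ such that every bin has probability at most $C_0h$ and $2/\hat{\mathbf n}\le C_0h$.

Let $v(S)$ count the observations in a Borel set $S$ of probability at most $C_0h$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$E\exp\big(\pm h(v(S)-Ev(S))\big)\le\exp(C_0K\hat{\mathbf n}h^3).$$
Since $\hat{\mathbf n}h^3=\log\hat{\mathbf n}$, Markov's inequality gives
$$P\big(|v(S)-Ev(S)|>(C_0K+3)\hat{\mathbf n}h^2\big)\le2\hat{\mathbf n}^{-3}.\tag{4.13}$$

At most $\hat{\mathbf n}$ bins have probability at least $1/\hat{\mathbf n}$. Enumerate the others and merge them successively, closing a group as soon as its probability reaches $1/\hat{\mathbf n}$. This produces at most $\hat{\mathbf n}+1$ groups, each of probability at most $2/\hat{\mathbf n}$. For a bin $I$ in a group $S$,
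$$|v(I)-Ev(I)|\le|v(S)-Ev(S)|+4.$$

Apply (4.13) to the large bins and to the groups. Outside an event of probability $O(\hat{\mathbf n}^{-2})$, every histogram value is within $Ch$ of its mean, and by interpolation $\sup_x|f_{\mathbf n}(x)-Ef_{\mathbf n}(x)|\le Ch$. The Lipschitz condition gives $\sup_x|Ef_{\mathbf n}(x)-f(x)|\le Ch$. Since $\sum_{\mathbf n}\hat{\mathbf n}^{-2}<\infty$, the theorem follows. ∎

## REFERENCES

[1] K. Alishahi, M. Barzegar and M. Zamani, *On tail triviality of negatively dependent stochastic processes*, arXiv:2203.03935 (2022).

[2] D. W. K. Andrews, *Non-strong mixing autoregressive processes*, J. Appl. Probab. 21 (1984), 930–934.

[3] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[4] R. C. Bradley, *On the spectral density and asymptotic normality of weakly dependent random fields*, J. Theoret. Probab. 5 (1992), 355–373.

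[5] R. C. Bradley, *Basic properties of strong mixing conditions. A survey and some open questions*, Probab. Surveys 2 (2005), 107–144.

[6] W.-K. Chen, N. Dafnis and G. Paouris, *Improved Hölder and reverse Hölder inequalities for Gaussian random vectors*, Adv. Math. 280 (2015), 643–689.

[7] X. Deng, Y. Ding, Y. Wang and M. Ge, *On the uniformly complete consistency of density estimation via frequency polygons under $\rho^-$-mixing random fields*, Probab. Math. Statist. (2026), doi:10.37190/0208-4147.00305.

[8] V. V. Gorodetskii, *On the strong mixing property for linear sequences*, Theory Probab. Appl. 22 (1977), 411–413.

[9] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge Univ. Press, 1991.

[10] B. Helffer and J. Sjöstrand, *On the correlation for Kac-like models in the convex case*, J. Statist. Phys. 74 (1994), 349–409.

[11] H. Helson and D. Sarason, *Past and future*, Math. Scand. 21 (1967), 5–16.

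[12] I. Herbst and L. Pitt, *Diffusion equation techniques in stochastic monotonicity and positive correlations*, Probab. Theory Related Fields 87 (1991), 275–312.

[13] K. Joag-Dev and F. Proschan, *Negative association of random variables with applications*, Ann. Statist. 11 (1983), 286–295.

[14] A. N. Kolmogorov and Yu. A. Rozanov, *On strong mixing conditions for stationary Gaussian processes*, Theory Probab. Appl. 5 (1960), 204–208.

[15] K. S. Lii and M. Rosenblatt, *Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes*, Ann. Statist. 10 (1982), 1195–1208.

[16] M. Rosenblatt, *Stationary Sequences and Random Fields*, Birkhäuser, 1985.

[17] D. Sarason, *An addendum to "Past and future"*, Math. Scand. 30 (1972), 62–64.

[18] H. S. Shapiro, *Majorant problems for Fourier coefficients*, Quart. J. Math. Oxford 26 (1975), 9–18.

[19] W. Wang, H. W. Huang, Y. Wu and K. Chen, *On the uniform consistency of frequency polygons for $\rho^-$-mixing samples*, J. Math. Inequal. 15 (2021), 1287–1298.

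[20] L. X. Zhang, *Central limit theorems for asymptotically negatively associated random fields*, Acta Math. Sinica English Ser. 16 (2000), 691–710.

[21] L. X. Zhang and X. Y. Wang, *Convergence rates in the strong laws of asymptotically negatively associated random fields*, Appl. Math. J. Chin. Univ. Ser. B 14 (1999), 406–416.

[22] G. Zhao, *Stochastic operator algebras: intrinsic cumulant geometry*, arXiv:2606.29292 (2026).
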